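# Value Iteration with a One-Bit Instrument: Well-Posed Causal Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) methods for offline reinforcement learning with continuous actions solve a conditional moment restriction. They need an instrument as rich as the action, and the nonparametric problem is ill-posed. We show that both obstacles disappear when the instrument tilts the behavior policy by a function of finite rank. Entropy-regularized experts and exponential-family policies have this property. One binary instrument then identifies continuous additive dynamics in every state and action dimension, except along directions in which an observable function is an exponential polynomial. The proof rests on a rigidity theorem for translates of analytic functions. Under a first-order condition, which is automatic for rank one, we learn the dynamics and the optimal policy at the rate of unconfounded nonparametric regression, and we prove a matching lower bound. For entropy-regularized experts we also remove additivity. We give a necessary and sufficient condition for identifying dynamics that are invertible in the confounder, and show that $d+1$ instrument levels is the exact threshold for $d$-dimensional states.

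## 1 Introduction

Logged decisions often depend on information that the log omits. A physician who sets a dose after examining a patient is reacting to factors that also drive the patient's next state. Liao et al. (2024) model this by a confounded Markov decision process with instrumental variables (CMDP-IV):
$$a\sim\pi_b(\cdot\mid x,z,e),\qquad x'=F^*(x,a)+e .$$
The confounder $e$ is hidden and independent of the instrument $z$. They estimate $F^*$ from the restriction $\mathbb E[x'-F^*(x,a)\mid x,z]=0$ and then run value iteration.

This approach has three limits. A binary instrument supplies only two equations per state and coordinate, which cannot determine a function of a continuous action. Even a rich instrument leaves an ill-posed equation, whose minimax rate can be logarithmic (Chen and Reiss, 2011). Finally, the restriction depends on additivity, and Liao et al. leave dynamics $x'=F^*(x,a,e)$ open.

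That analysis uses no structure in the behavior policy. Two standard models of behavior share a structure that we can exploit.

**Example 1 (Entropy-regularized expert).** An expert sees $e$, assigns utility $u(x,a,x')$ to the state that each action would produce, and pays a cost $c(x,a,z)$. The instrument, such as proximity to a hospital, changes only the cost. With entropy regularization (Rust, 1987; Ziebart et al., 2008), the policy is $\pi_b\propto\exp(u-c)$. For any $u$ and $c$,
$$\log\frac{\pi_b(a\mid x,1,e)}{\pi_b(a\mid x,0,e)}=\alpha(x,a)+\rho(x,e),$$
where $\alpha$ is a difference of costs and $\rho$ is a difference of log-normalizers.

**Example 2 (Exponential-family policy).** Let $\pi_b\propto\exp(\theta(x,z,e)\cdot T(a))$. One instance is a truncated Gaussian whose mean and covariance are computed by a neural network. The log-ratio above is then a finite sum of products of a function of $a$ and a function of $(x,e)$.

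These examples raise the following question.

> *Can one binary instrument reveal nonparametric dynamics with continuous actions as quickly as unconfounded data would?*

We show that it can. The idea is to predict the instrument from the transition. At each state, the log-odds of $z$ form a finite-rank family of functions of $x'$, each translated by the unknown vector $F^*(x,a)$. Aligning these functions recovers the dynamics. There are three main results.

1. **Identification (Theorems 2 and 3).** The alignment is unique, except along directions in which the log-odds solve a linear differential equation with constant coefficients. This holds for every finite rank. The noise law and the policy at $z=0$ may be unknown and nonparametric.
2. **Optimal rate (Theorems 5 and 6).** For $s$-smooth dynamics with $d$ state and $k$ action coordinates, the minimax error is of order $(\log n/n)^{s/(2s+d+k)}$, for both the dynamics and the policy. This is the unconfounded rate of Stone (1982).
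3. **Non-additive dynamics (Theorems 7 and 8).** For the policies of Example 1, we characterize exactly when invertible dynamics are identified. Under Lipschitz conditions we also obtain a polynomial rate.

### 1.1 Related Work

**IVs in reinforcement learning.** Liao et al. (2024) require a rank condition on instrument features. Lu et al. (2022) use an instrumental coverage condition in linear MDPs. Fu et al. (2022) and Xu et al. (2023) treat discrete actions.

**Discrete instruments and continuous treatments.** Mean independence identifies a nonparametric function under completeness (Newey and Powell, 2003), which fails for a binary instrument. Dunker et al. (2014) and Centorrino et al. (2019) use full independence and obtain a nonlinear ill-posed equation, with locally convergent estimators. Loh (2019) proves identification for topologically generic distributions. Our condition is explicit, and the resulting problem is globally well-posed.

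Control-function methods assume that the treatment is an invertible function of a first-stage disturbance, which is independent of the instrument jointly with the outcome noise. They can give identification with discrete instruments (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Gunsilius, 2023; Holovchak et al., 2025). They also give regression rates with continuous instruments (Newey et al., 1999; Sunada, 2026). Our randomized policies need not admit such a control variable.

**Non-additive models.** Chernozhukov and Hansen (2005) treat scalar monotone outcomes. The IV theorem of Nasr-Esfahany et al. (2023) concerns scalar outcomes and finitely many treatments. Kono (2026) identifies cyclically monotone vector models with discrete treatments, locally in general. Theorem 7 is global and allows continuous actions and vector outcomes without monotonicity.

**Borrowed ideas.** Liu et al. (2020) use logit separability of instrument and confounder to identify the effect of a binary treatment on the treated. Predicting an auxiliary variable to recover a latent one comes from nonlinear ICA (Hyvärinen et al., 2019). Identification outside the solutions of a differential equation resembles the result of Hoyer et al. (2009). Kneip and Ramsay (2008) align curves to a low-rank family, and Chakraborty and Panaretos (2021) show that general warps need not be identified beyond rank one. Theorem 2 is related to the characterization of finite-dimensional translation-invariant spaces (Anselone and Korevaar, 1964; Almira and Shulman, 2016). In our setting the shifts need not form a group, and the function may change with the shift.

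### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $(\tau_gv)(u)=v(u+g)$ for translation, and $\partial_\nu$ for the derivative in direction $\nu$. "Analytic" means real-analytic. Constants $c,C>0$ may change between lines. Set
$$D=d+k,\qquad \varepsilon_n=(\log n/n)^{s/(2s+D)} .$$

## 2 Problem Setup

We use the CMDP-IV model with states in $\mathcal S=[0,1]^d$, actions in $\mathcal A=[0,1]^k$, and a continuous transition function $F^*:\mathcal S\times\mathcal A\to\mathbb R^d$.

### 2.1 Evaluation Setting

At stage $h\le H$, a policy draws $a_h\sim\pi_h(\cdot\mid x_h)$ and earns a known reward $r_h(x_h,a_h)\in[0,1]$. The next state is $F^*(x_h,a_h)+e_h$, with independent $e_h\sim N(0,\sigma^2I_d)$. The episode ends if the state leaves $\mathcal S$, so value functions vanish outside $\mathcal S$. The loss of a policy is $\|V_1^*-V_1^\pi\|_\infty$. As in Liao et al. (2024), $\sigma$ is known, and the integrals and maxima in value iteration are treated as exact.

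### 2.2 Observation Setting

Write $y$ for the next state. It is recorded even when it lies outside $\mathcal S$.

**Assumption 1 (Data).** We observe $n$ independent copies of $(x,z,a,y)$, where $a\sim\pi_b(\cdot\mid x,z,e)$ and $y=F^*(x,a)+e$. The variables $x$, $z$ and $e\sim N(0,\sigma^2I_d)$ are independent. The density of $x$ is bounded above and away from zero on $\mathcal S$. The instrument is Bernoulli with mean $p\in(0,1)$. The density $\pi_b$ is positive and continuous.

**Assumption 2 (Finite-rank tilt).** There are unknown continuous functions $\alpha$, $T$ and $\rho$, the last two with values in $\mathbb R^r$, such that each $\rho(x,\cdot)$ is analytic on $\mathbb R^d$ and
$$\log\frac{\pi_b(a\mid x,1,e)}{\pi_b(a\mid x,0,e)}=\alpha(x,a)+T(x,a)\cdot\rho(x,e).\tag{1}$$

**Remark (What is assumed).** Assumption 2 takes the place of completeness, and neither condition implies the other. It restricts how the instrument changes the policy and does not limit the strength of confounding. Mixtures of policies need not satisfy (1). If the behavior policy varies with the stage, one should use transitions from a single stage.

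## 3 Alignment-Aided Value Iteration

### 3.1 A Low-Rank Estimand

Define the observable function
$$L(x,a,y)=\log\frac{\mathbb P(z=1\mid x,a,y)}{\mathbb P(z=0\mid x,a,y)} .$$

**Proposition 1.** *Under Assumptions 1 and 2, the unique continuous version of $L$ is*
$$L(x,a,y)=\log\frac p{1-p}+\alpha(x,a)+T(x,a)\cdot\rho\big(x,\,y-F^*(x,a)\big).\tag{2}$$

Thus the functions $L(x,a,\cdot+F^*(x,a))$, $a\in\mathcal A$, span at most $r$ dimensions modulo constants. We search for shifts that restore this low rank.

For a bounded function $w$ on $[0,1]^d$ with mean $\bar w$, let
$$\|w\|_*^2=\int_{[0,1]^d}\Big(\int_{[0,u_1]\times\dots\times[0,u_d]}(w-\bar w)\Big)^2du .$$
This is a Hilbert norm on functions modulo constants. Denote the completion by $\mathcal H$. An analytic function on $\mathbb R^d$ is zero in $\mathcal H$ exactly when it is constant.

Let $S\subset\mathcal A$ be finite with $0\in S$. For $f:S\to\mathbb R^d$, define the *defect*
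$$J_x(f)=\min_{W\subset\mathcal H,\ \dim W\le r}\ \max_{a\in S}\ \operatorname{dist}_*\big(L(x,a,\cdot+f(a)),\,W\big).\tag{3}$$
The minimum can be taken over subspaces of the span of these $|S|$ functions. By (2), the defect vanishes at $f_x^*(a)=F^*(x,a)-F^*(x,0)$. We minimize it over
$$\mathcal C(S)=\big\{f:\ f(0)=0,\ \ |f|\le2M,\ \ |f(a)-f(a')|\le M|a-a'|^{s\wedge1}\big\},$$
where $M$ is the smoothness bound in Assumption 3 below. Only values of $y$ in $\mathcal Y=[-2M,2M+1]^d$ are used.

### 3.2 Algorithm

**Algorithm 1.** The inputs are the data, the rewards, $s,M,r,\sigma$, and a finite $\delta$-net $S_\delta$ of $\mathcal A$.

**Phase 1 (Estimation).**

1. Partition $\mathcal S\times\mathcal A$ into cubes of side $\asymp\varepsilon_n^{1/s}$, and $\mathcal Y$ into cubes of side $\asymp\varepsilon_n^{1/d}$. On each product cell, regress $z$ by least squares on polynomials in $(x,a,y)$ of degree at most $\lceil s\rceil+d$ in each coordinate. Clip the fit to $[1/n,1-1/n]$, and let $\hat L$ be its logit.
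2. For each $(x,a)$ in a grid of mesh $\varepsilon_n^{1/(s\wedge1)}$, set $S=S_\delta\cup\{0,a\}$. Define $\hat J_x$ by (3) with $\hat L$ in place of $L$. Find $\hat f\in\mathcal C(S)$ that minimizes $\hat J_x$ within $\varepsilon_n$, and put $\hat G(x,a)=\hat f(a)$. Extend $\hat G$ by using the nearest grid point.
3. Regress $y_i-\hat G(x_i,a_i)$ on $x_i$, using the same polynomial degree and cubes of side $\asymp\varepsilon_n^{1/s}$. Add this fit to $\hat G$ to obtain $\hat F$.

**Phase 2 (Value iteration).** Return the optimal policy $\hat\pi$ for the kernel $N(\hat F(x,a),\sigma^2I_d)$.

Fix the dimensions, $s$, $M$, $r$ and $\delta$. Step 2 then minimizes a function of boundedly many variables, with a Lipschitz constant polynomial in $n$. Grid search therefore runs Phase 1 in time polynomial in $n$.

## 4 Theory

For an analytic function $v$ on $\mathbb R^d$, define its *degenerate directions* by
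$$N(v)=\{\nu\in\mathbb R^d:\ q(\partial_\nu)v=0\text{ for some nonzero polynomial }q\}.$$
Equivalently, $\nu\in N(v)$ when the derivatives $\partial_\nu^jv$ span a finite-dimensional space. Since derivatives commute, $N(v)$ is a subspace. It does not change when $v$ is translated or a constant is added.

**Uniqueness of the alignment.** The following theorem is the basis of our results for additive dynamics.

**Theorem 2 (Rigidity).** *Let $V$ and $V'$ be finite-dimensional spaces of analytic functions on $\mathbb R^d$, and let $N\subset\mathbb R^d$ be a subspace. Then*
$$\{g\in\mathbb R^d:\ \tau_gv\in V'\text{ for some }v\in V\text{ with }N(v)\subset N\}$$
*is contained in countably many cosets of $N$.*

The exceptional directions are exact: the translates of $v$ along $N(v)$ always span a finite-dimensional space.

**Theorem 3 (Identification).** *Consider two models with continuous transition functions $F^*$ and $F'$ and the same law of $(x,z,a,y)$. Suppose that both satisfy Assumptions 1 and 2, except that each may have its own rank and any mean-zero noise with a positive density. If $N(L(x,a,\cdot))\subset N$ for all $(x,a)$, then $F'-F^*$ takes values in $N$. In particular, $F^*$ is identified if $L$ has no nonzero degenerate direction.*

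The hypothesis on $L$ concerns only the observed law. For rates we add two assumptions.

**Assumption 3 (Smoothness).** $F^*$ belongs to the ball $\mathcal F$ of radius $M$ in the Hölder space $C^s$, where $s>0$. The norm is scaled so that members of $\mathcal F$ are bounded by $M$ and are $(s\wedge1)$-Hölder with constant $M$. The functions $\alpha$ and $T$ are $C^s$. The function $\rho$ and all its derivatives in $e$ are locally $C^s$ in $(x,e)$.

**Assumption 4 (Non-degeneracy).** For every $x$, the functions $1,\rho_1(x,\cdot),\dots,\rho_r(x,\cdot)$ are linearly independent, and the vectors $T(x,a)$ span $\mathbb R^r$. For every $(x,a)$, we have $N(T(x,a)\cdot\rho(x,\cdot))=\{0\}$.

The first sentence of Assumption 4 says that (1) has no redundant terms.

**Instrument strength.** For $x\in\mathcal S$ and $|\beta|\le M$, write $\rho^{x,\beta}=\rho(x,\cdot-\beta)\in\mathcal H^r$. Let $P_{x,\beta}$ be the projection onto the orthogonal complement of its coordinates. Define
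$$\kappa=\inf_{x,\beta,\nu,\Lambda}\ \sup_{a\in\mathcal A}\Big\|\,T(x,a)\cdot\big(P_{x,\beta}\,\partial_{\nu(a)}\rho^{x,\beta}-\Lambda\big)\Big\|_* .\tag{4}$$
Here $\Lambda\in\mathcal H^r$, and $\nu:\mathcal A\to\mathbb R^d$ satisfies $\nu(0)=0$ and $\sup|\nu|=1$. Thus $\kappa$ is the smallest first-order defect that a unit misalignment can produce.

**Proposition 4.** *Under Assumptions 2–4, $\kappa>0$ if, for every $x$, the functions $1$, $\rho_l(x,\cdot)$ and $\partial_i\rho_l(x,\cdot)$, with $i\le d$ and $l\le r$, are linearly independent. This condition holds automatically when $r=1$.*

**Example 3.** Let $k=d$, and let $\pi_b$ be $N(e+z\mathbf 1,I_d)$ truncated to $\mathcal A$. Then $r=1$, $T=1$ and $\rho(e)=\sum_i\varrho(e_i)$, where
$$\varrho(t)=A(t)-A(t+1),\qquad A(t)=\log\int_0^1\exp(ta-a^2/2)\,da .$$
The function $\varrho$ decreases strictly from $0$ to $-1$, so $\rho$ has finite limits at both ends of every line. An exponential polynomial with this property is constant. Hence $\nu\in N(\rho)$ forces $\sum_i\nu_i\varrho'(e_i)\equiv0$, which gives $\nu=0$. Assumption 4 holds and $\kappa>0$.

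### 4.1 Additive Case

**Theorem 5 (Upper bound).** *Let Assumptions 1–4 hold with $\kappa>0$, allowing an error of at most $\eta$ in (1). There are $\delta_0,\eta_0>0$ and $n_0$ with the following property. If $\delta\le\delta_0$, $\eta\le\eta_0$ and $n\ge n_0$, then for every $F^*\in\mathcal F$, with probability at least $1-1/n$:*

*(i) the estimated dynamics obey*
$$\|\hat F-F^*\|_\infty\le C(1+\kappa^{-1})(\varepsilon_n+\eta);$$

*(ii) the learned policy obeys*
$$\|V_1^*-V_1^{\hat\pi}\|_\infty\le CH^2(1+\kappa^{-1})(\varepsilon_n+\eta).$$

*The constant $C$ depends only on $d,k,r,s,\sigma,p,M$ and on the density and smoothness bounds over a fixed compact set.*

**Theorem 6 (Lower bound).** *Fix any design satisfying Assumption 1 for which $\nabla_e^2\log\pi_b$ is continuous and bounded. Take $H=2$, $r_1=0$ and $r_2=1$. For large $n$, every algorithm, even one that knows $\pi_b$, satisfies*
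$$\sup_{F^*\in\mathcal F}\ \mathbb P\big(\|V_1^*-V_1^{\hat\pi}\|_\infty\ge c\,\varepsilon_n\big)\ge\tfrac12 .$$
*The same bound holds for $\|\hat F-F^*\|_\infty$.*

Hence $\varepsilon_n$ is the exact minimax rate for each behavior policy that satisfies both theorems with $\eta=0$, including Example 3. Confounding changes only the constant.

**Remark (A non-degeneracy condition is needed).** Allow actions in $\mathbb R^2$. Let $a=(z+\xi_1,\ e+\xi_2)$, with $e,\xi_1,\xi_2$ independent standard normals. Replacing $(F^*,e)$ by $(F^*+a_2,-\xi_2)$ preserves the observed law, the Gaussian noise and (1). In this example $L$ does not depend on $y$.

**Remark (Role of the instrument).** Suppose that $\log\pi_b$ itself has the form of the right side of (1), and that the noise has an analytic log-density. The log-density of $(a,y)$ given $(x,z)$ then has the form (2), and the proof of Theorem 3 applies to it directly. Within this narrower class, no instrument is needed. The instrument cancels the noise density and $\pi_b(\cdot\mid x,0,e)$, which allows both to be arbitrary.

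### 4.2 Non-additive Case

Now let $y=F^*(x,a,e)$, with $e$ Gaussian as before. Assume that $F^*$ is continuous and that each $F^*(x,a,\cdot)$ is a bijection of $\mathbb R^d$, with jointly continuous inverse $E^*(x,a,\cdot)$. Let $z$ take each value in $\{0,\dots,m\}$ with positive probability. We consider positive continuous policies of the form in Example 1:
$$\log\frac{\pi_b(a\mid x,z,e)}{\pi_b(a\mid x,0,e)}=\alpha_z(x,a)+\rho_z(x,e),\qquad z=1,\dots,m.\tag{5}$$
Here $\alpha=(\alpha_z)$ is continuous and $\rho=(\rho_z)$ is analytic in $e$.

**Theorem 7 (Exact identification condition).** *Fix a state $x$. Within this class, the law of $(z,a,y)$ at $x$ determines the laws of $F^*(x,a,e)$ for all $a\in\mathcal A$ if and only if the Jacobian of $\rho(x,\cdot):\mathbb R^d\to\mathbb R^m$ has rank $d$ at some point.*

With at most $d$ instrument levels, no model in the class is identified. With $d+1$ levels, one nonzero determinant suffices, whatever the dimension of the action. In the scalar monotone model proposed by Liao et al. (2024), one bit therefore suffices under (5) exactly when $\rho(x,\cdot)$ is not constant.

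For a rate, we use a compact version of this model.

**Theorem 8 (Non-additive learning).** *Keep (5) and the sampling scheme, but let $e$ have an unknown density on $[0,1]^d$ that is bounded above and away from zero. Suppose that:*

- *each $F^*(x,a,\cdot)$ maps $[0,1]^d$ bijectively onto $\mathcal S$;*
- *$F^*$, $E^*$, $\alpha$ and $\rho$ are Lipschitz;*
- *$|\rho(x,e)-\rho(x,e')|\ge\kappa'|e-e'|$ for some $\kappa'>0$;*
- *every $V_h^*$ is $B$-Lipschitz on $\mathcal S$.*

*For large $n\ge H$, there is a learned policy that satisfies, with probability at least $1-1/n$,*
$$\|V_1^*-V_1^{\hat\pi}\|_\infty\le CH^2\big(H+B+B/\kappa'\big)\,(\log n/n)^{1/(2+2d+k)} .$$

## 5 Conclusion and Discussions

Under a finite-rank tilt, IV estimation becomes an alignment problem. One bit then identifies nonparametric additive dynamics at the unconfounded rate. For entropy-regularized experts, $d+1$ instrument levels remove the need for additivity.

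Some quantitative questions remain. The thresholds $\delta_0,\eta_0,n_0$ come from compactness and are not explicit. The exponent in the running time grows with the size of the net. Theorem 6 matches the dependence on $n$, but does not address $H$ or $\kappa$. We do not claim that the rate in Theorem 8 is optimal.

## Appendix A. Proof Sketch

If the alignment were not unique, there would be an analytic arc of identities $\tau_{g(t)}v(t)=w(t)$ in finite-dimensional spaces. We replace differentiation by multiplication with algebraic functions of one variable. The identity then says that the exponential of an algebraic function is algebraic, which gives a contradiction.

Compactness and linearization turn uniqueness into a Lipschitz stability bound. The norm $\|\cdot\|_*$ involves only integrals over the next state. These integrals of $L$ can be estimated at the rate for functions of $(x,a)$ alone.

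## Appendix B. Proofs

### B.1 Proof of Proposition 1

Given $(x,z)$, the density of $(a,y)$ is $p_e(e)\pi_b(a\mid x,z,e)$ evaluated at $e=y-F^*(x,a)$, where $p_e$ is the noise density. Bayes' rule and (1) give (2). The law of $(x,a,y)$ has full support, so the continuous version is unique. The argument uses only positivity of $p_e$. ∎

### B.2 Proof of Theorem 2

**Step 1: reduction to an arc.** Let
$$Z=\{(g,v,w)\in\mathbb R^d\times V\times V':\ \tau_gv=w\}.$$
By the identity theorem, $Z$ is the zero set of the analytic function $(g,v,w)\mapsto\int_{[0,1]^d}(\tau_gv-w)^2$. By Fact 1 in Appendix D, it is a countable union of connected analytic manifolds. It suffices to show that $g$ is constant modulo $N$ on every such manifold that contains a point $(g_0,v_0,w_0)$ with $N(v_0)\subset N$.

Suppose it is not. Then $g$ is nonconstant modulo $N$ in every neighborhood of that point in the manifold. A line segment in a chart gives an analytic arc $(g(t),v(t),w(t))\in Z$, defined on an open interval, that passes through the point at $t=0$ and has
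$$\nu:=g(t_1)-g_0\notin N$$
for some $t_1$. After replacing $V$ by $\tau_{g_0}V$, we may assume $g_0=0$.

**Step 2: a formal identity.** Let $R=\mathbb C[X_1,\dots,X_d]$ act on complex-valued analytic functions by $X_i=\partial_i$. Let $\mathcal M$ be the finitely generated $R$-module generated by $V+V'$. Since $g(0)=0$, Taylor expansion in $t$ gives
$$\exp(X\cdot g(t))\,v(t)=w(t)\quad\text{in }\mathcal M[[t]].\tag{6}$$

**Step 3: reduction to scalars.** Put $\lambda=\nu\cdot X$ and $K=\mathbb C(\lambda)$. Invert all nonzero polynomials in $\lambda$. This produces a polynomial ring $R_K$ in $d-1$ variables over $K$ and a finitely generated module $\mathcal M_K$. Because $\nu\notin N(v(0))$, the element $v(0)$ is nonzero in $\mathcal M_K$.

Choose a maximal ideal $\mathfrak m$ of $R_K$ that contains the annihilator of $v(0)$. Then $v(0)$ remains nonzero after localization at $\mathfrak m$. By Fact 2, it lies outside $\mathfrak m^j\mathcal M_K$ for large $j$. Hence there is a largest $j\ge0$ such that $\mathfrak m^j\mathcal M_K$ contains all Taylor coefficients of $v(t)$. By (6), it also contains those of $w(t)$.

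The quotient $\mathfrak m^j\mathcal M_K/\mathfrak m^{j+1}\mathcal M_K$ is a vector space over the field $K'=R_K/\mathfrak m$. By Fact 3, $K'$ is a finite extension of $K$. On the quotient, $X_i$ acts by a scalar $\theta_i\in K'$, and $\nu\cdot\theta=\lambda$.

Choose a $K'$-linear functional $\ell$ on the quotient that does not annihilate every coefficient of $v(t)$. Applying it to (6) gives
$$\exp(\theta\cdot g(t))\,P(t)=Q(t)\quad\text{in }K'[[t]],\qquad P\ne0.\tag{7}$$

Let $b_1,b_2,\dots$ be a basis of the subspace of $V$ spanned by the Taylor coefficients of $v(t)$. Then $v(t)=\sum_ic_i(t)b_i$ with analytic scalar functions $c_i$. Thus $P(t)=\sum_ic_i(t)\ell(b_i)$ is a finite combination of fixed elements of $K'$ with analytic coefficients. The same holds for $Q$.

**Step 4: transcendence.** By the primitive element theorem and the implicit function theorem, $K'$ embeds over $\mathbb C(\lambda)$ into the meromorphic functions on a disc. Shrink the disc so that the finitely many elements appearing in $\theta$, $P$ and $Q$ are holomorphic.

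For each $\lambda$ in the disc, the two sides of (7) are analytic in $t$ and have the same Taylor series. They therefore agree on the whole interval. For every small $t\ne0$, $P(t)$ is a nonzero element of $K'$. For such $t$, both $\varphi=\theta\cdot g(t)$ and $e^\varphi=Q(t)/P(t)$ belong to $K'$.

The field $K'$ has transcendence degree one over $\mathbb C$, so $\varphi$ and $e^\varphi$ satisfy a nonzero polynomial relation. If $\varphi$ were nonconstant, its image would be open and the exponential function would be algebraic. Hence $\varphi$ is constant, that is,
$$\frac{d\theta}{d\lambda}\cdot g(t)=0 .$$
By analyticity in $t$, this also holds at $t=t_1$. But $\theta\cdot g(t_1)=\theta\cdot\nu=\lambda$ has derivative one, a contradiction. ∎

### B.3 Proof of Theorem 3

Fix $x$, and put $g(a)=F'(x,a)-F^*(x,a)$. Let $V$ be the span of $1$ and the coordinates of $\rho(x,\cdot)$. Define $V'$ in the same way from the second model.

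Both models satisfy (2) with the same $L$. Therefore $v_a=T(x,a)\cdot\rho(x,\cdot)\in V$ satisfies $\tau_{g(a)}v_a\in V'$ and $N(v_a)\subset N$. By Theorem 2, the projection of $g(\mathcal A)$ onto $N^\perp$ is countable. It is also connected, so it is a single point $g_0(x)$.

Both noises have mean zero given $x$, so $\mathbb E[F'(x,a)-F^*(x,a)\mid x]=0$. Hence $g_0=0$ almost everywhere, and everywhere by continuity. ∎

### B.4 Proof of Proposition 4

Suppose that the supremum in (4) tends to zero along a sequence $(x_j,\beta_j,\nu_j,\Lambda_j)$. We may assume $(x_j,\beta_j)\to(x,\beta)$. By independence and continuity, the Gram matrices of the $dr$ elements $P_{x_j,\beta_j}\partial_i\rho_l^{x_j,\beta_j}$ are bounded below.

Project $\Lambda_j$ onto the span of these elements, which cannot increase the norm in (4). Comparing coefficients gives $r\times r$ matrices $B_{j,i}$ with
$$\sup_a\big|\nu_{j,i}(a)\,T(x_j,a)-B_{j,i}\,T(x_j,a)\big|\to0,\qquad i\le d.$$
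Since the vectors $T(x,a)$ span $\mathbb R^r$, these matrices are bounded. Pass to limits $B_i$.

Assumption 4 implies that $T$ never vanishes. Hence $\nu_{j,i}$ converges uniformly to the continuous function $\nu_i=T^\top B_iT/|T|^2$, and $B_iT(x,a)=\nu_i(a)T(x,a)$. A matrix has finitely many eigenvalues and $\mathcal A$ is connected, so $\nu_i\equiv\nu_i(0)=0$. This contradicts $\sup|\nu_j|=1$.

For $r=1$, consider a relation $c_0+c_1\rho+\partial_\nu\rho=0$. Applying $\partial_\nu$ shows that $\nu\in N(\rho)=\{0\}$. Then $c_0=c_1=0$, because $\rho$ is not constant. ∎

### B.5 Proof of Theorem 5

Here and in Appendix C, $L$ denotes the right side of (2), and $J_x$ is defined from it. The true log-odds differ from $L$ by at most $\eta$. We use two lemmas, proved in Appendix C.

**Lemma 9 (Stability).** *There is $\delta_0>0$ such that the following holds for every $F^*\in\mathcal F$, every $x$, and every finite $\delta_0$-net $S\ni0$ of $\mathcal A$. If $f\in\mathcal C(S)$ and $J_x(f)\le\delta_0$, then*
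$$\max_S|f-f_x^*|\le2J_x(f)/\kappa .$$

**Lemma 10 (Estimation of the log-odds).** *For large $n$ and small $\eta$, with probability at least $1-1/(2n)$,*
$$\Delta:=\sup_{x,\,a,\,|g|\le2M}\big\|(\hat L-L)(x,a,\cdot+g)\big\|_*\le C(\varepsilon_n+\eta).$$

Distance to a subspace is 1-Lipschitz, so $|\hat J_x-J_x|\le\Delta$ on $\mathcal C(S)$. The function $f_x^*$ is feasible and has zero defect. Hence $J_x(\hat f)\le2\Delta+\varepsilon_n$, which is at most $\delta_0$ for large $n$ and small $\eta$. Lemma 9 and the choice of grid give
$$\sup_{x,a}|\hat G(x,a)-f_x^*(a)|\le C(1+\kappa^{-1})(\varepsilon_n+\eta).\tag{8}$$

In Step 3, the responses differ from $F^*(x_i,0)+e_i$ by at most the bound in (8). Given the states $x_i$, the $e_i$ are independent Gaussians. Apply Lemma 11 with $\mathsf N\asymp n\varepsilon_n^{d/s}\ge\varepsilon_n^{-2}\log n$. The bias and the noise are both $O(\varepsilon_n)$. The regression weights have bounded absolute sum, so the perturbation of the responses contributes at most a constant times (8). This proves (i).

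The true and estimated Gaussian kernels differ by at most $\|\hat F-F^*\|_\infty/(2\sigma)$ in total variation. Values lie in $[0,H]$. By backward induction, the value of any policy differs between the two models by at most $H^2\|\hat F-F^*\|_\infty/(2\sigma)$. Apply this to $\pi^*$ and $\hat\pi$, and use the optimality of $\hat\pi$ in the estimated model. This proves (ii). ∎

### B.6 Proof of Theorem 6

Let $\ell=\varepsilon_n^{1/s}$, and let $x^\circ$ be the center of $\mathcal S$. Choose $J\asymp\ell^{-k}$ disjoint cubes in $\mathcal A$ of side $\ell$, with centers $a_j$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^D$, with $\psi(0)=1$. Set
$$F_j(x,a)=c_0\,\varepsilon_n\,\psi\Big(\frac{x-x^\circ}\ell,\frac{a-a_j}\ell\Big)(1,0,\dots,0),\qquad F_0=0 .$$
For small $c_0$, all these functions lie in $\mathcal F$.

The law of $(x,z,a)$ does not depend on $F$. Given $(x,z,a)$, the noise has a density $q\propto p_e\pi_b$ whose logarithm has a uniformly bounded Hessian. Its score grows at most linearly, and its first moment is almost surely finite. The score therefore has mean zero. Taylor's formula bounds the Kullback–Leibler divergence caused by a shift $g$ by $C|g|^2$.

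The bumps have disjoint supports, all within an event of probability $O(\ell^d)$. Hence
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_j^n\,\|\,\mathbb P_0^n)\le Cn\,c_0^2\varepsilon_n^2\,\ell^d/J\le Cc_0^2\log n .$$
Since $\log J\asymp\log n$, Fano's inequality shows that, for small $c_0$, every estimator of a uniformly drawn $j$ errs with probability at least $1/2$.

The value of action $a$ at $x^\circ$ is $\Phi(F_j(x^\circ,a))$, where $\Phi(f)=\mathbb P(f+e\in\mathcal S)$. We have $\partial_1\Phi(0)>0$. Every action outside the $j$th cube therefore loses at least $2c\varepsilon_n$, for some $c>0$. A policy with loss below $c\varepsilon_n$ must give that cube probability above $1/2$, which reveals $j$. An estimate within $c_0\varepsilon_n/3$ of $F_j$ also reveals $j$. Both bounds follow. ∎

### B.7 Proof of Theorem 7

We suppress $x$ and put $\alpha_0=\rho_0=0$.

**Sufficiency.** Integrating the policy over $a$ gives
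$$\exp(-\rho_z(e))=\int\pi_b(a\mid0,e)\exp(\alpha_z(a))\,da .$$
Hence $\rho$ is bounded. Mark a second model with the same observed law by primes. As in Proposition 1, the log-odds of the instrument give
$$\alpha(a)+\rho(E^*(a,y))=\alpha'(a)+\rho'(E'(a,y)).$$
Take the infimum over $y$ in each coordinate. Both inverse maps are onto $\mathbb R^d$, so $\alpha'-\alpha$ is a constant vector $c$. The homeomorphisms $S_a=E^*(a,F'(a,\cdot))$ therefore satisfy
$$\rho(S_a(u))=\rho'(u)+c\qquad\text{for all }a,u.$$

By analyticity, the Jacobian of $\rho$ has rank $d$ on a dense open set $O$. Suppose that $S_0(u)\in O$. The connected set $\{S_a(u):a\in\mathcal A\}$ lies in one fiber of $\rho$ and contains $S_0(u)$, which is isolated in that fiber. So the set is a single point. Such $u$ are dense, and continuity gives $S_a=S_0$ for all $a$.

It follows that $F'(a,u)=F^*(a,S_0(u))$ and $E^*(a,y)=S_0(E'(a,y))$. Under the common observed law, the second identity shows that $S_0$ carries the second noise law to the first. The first identity then shows that the transition laws agree.

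**Necessity.** Suppose that the rank is below $d$ everywhere. Near a point of maximal rank, the constant rank theorem gives a smooth chart in which $\rho$ does not depend on the first coordinate. Fix a closed box in this chart. Call its segments parallel to the first axis *lines*.

Choose a nonzero continuous signed density $\omega(e)$, supported inside the box, whose expression in the chart integrates to zero on every line. Choose a nonzero continuous function $\gamma(a)$ with
$$\int\gamma(a)\exp(\alpha_z(a))\,da=0,\qquad z=0,\dots,m.$$
Such a function exists because these are finitely many linear constraints.

Let $q(a,e)=p_e(e)\pi_b(a\mid0,e)$. After scaling $\gamma$, the function $q'=q+\gamma\omega$ is positive. Then
$$\pi'_b(a\mid z,e)=q'(a,e)\exp\big(\alpha_z(a)+\rho_z(e)\big)/p_e(e)$$
integrates to one and satisfies (5).

In the chart, the densities $q'(a,\cdot)$ and $q(a,\cdot)$ have equal mass on every line. Let $S_a$ be the increasing rearrangement from the first to the second on each line, and the identity outside the box. The densities are positive and continuous, so $S_a$ and its inverse are jointly continuous. Moreover $\rho\circ S_a=\rho$.

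Thus $S_a$ carries $q'\exp(\alpha_z+\rho_z)$ to $q\exp(\alpha_z+\rho_z)$ for every $z$. The model with policy $\pi_b'$, the same Gaussian noise, and $F'(a,e)=F^*(a,S_a(e))$ therefore has the same observed law.

If $\gamma(a)\ne0$, then $S_a$ is not the identity. A continuous map that sends each line increasingly onto itself preserves a positive density only if it is the identity. So $S_a$ changes the Gaussian law. Since $F^*(a,\cdot)$ is a bijection, the two transition laws at $a$ differ. ∎

### B.8 Proof of Theorem 8

Put $\delta_n=(\log n/n)^{1/(2+2d+k)}$. Let $L\in\mathbb R^m$ collect the log-odds of each instrument level against level zero. It is Lipschitz, and the density of $(x,a,y)$ is bounded above and away from zero. By Lemma 11, the log-ratios of empirical frequencies on cubes of side $\asymp\delta_n$ satisfy $\|\hat L-L\|_\infty\le C\delta_n$.

With minima taken coordinatewise, define
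$$U(x,a,y)=L(x,a,y)-\min_{y'}L(x,a,y')=\rho(x,E^*(x,a,y))-\min_e\rho(x,e).$$
Its plug-in estimate $\hat U$ has error $O(\delta_n)$. For each sample $i$ and action $a$, choose
$$\hat y_i(a)\in\arg\min_y\big|\hat U(x_i,a,y)-\hat U(x_i,a_i,y_i)\big| .$$
The choice $y=F^*(x_i,a,e_i)$ makes the objective $O(\delta_n)$. Hence
$$\big|\rho\big(x_i,E^*(x_i,a,\hat y_i(a))\big)-\rho(x_i,e_i)\big|\le C\delta_n,$$
and so $|\hat y_i(a)-F^*(x_i,a,e_i)|\le C\delta_n/\kappa'$.

Let $\hat P(\cdot\mid x,a)$ be the empirical law of $\hat y_i(a)$ over the samples whose state lies in the cube containing $x$. Each state cube holds at least $c\delta_n^{-2}\log n$ samples. Replacing $\hat y_i(a)$ by $F^*(x,a,e_i)$ changes $\hat PV^*_{h+1}$ by at most $CB(1+1/\kappa')\delta_n$.

Given the states, the $e_i$ are independent draws from the noise law. Apply Hoeffding's inequality at the centers of the state–action cubes for every $h$, and extend by Lipschitz continuity. With probability at least $1-1/n$, the true kernel $P$ satisfies
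$$\iota:=\max_h\|(\hat P-P)V^*_{h+1}\|_\infty\le C(H+B+B/\kappa')\delta_n .$$

Run value iteration with $\hat P$. The identity
$$\hat Q_h-Q_h^*=\hat P(\hat V_{h+1}-V^*_{h+1})+(\hat P-P)V^*_{h+1}$$
gives $\|\hat Q_h-Q_h^*\|_\infty\le H\iota$. The greedy policy loses at most $2H\iota$ per stage, and at most $2H^2\iota$ in total. ∎

## Appendix C. Proofs of Lemmas in Appendix B

### C.1 Proof of Lemma 9

Put $\beta=F^*(x,0)$ and $g=f-f_x^*$. By (2),
$$L(x,a,\cdot+f(a))=T(x,a)\cdot\tau_{g(a)}\rho^{x,\beta}\quad\text{in }\mathcal H.$$
Also $g(0)=0$, and $g$ is $(s\wedge1)$-Hölder with constant $2M$.

Suppose that the lemma fails. Then there are $x_j$, $\beta_j$, $(1/j)$-nets $S_j$ and functions $g_j$ whose defects $J_j$ satisfy
$$J_j\le1/j,\qquad J_j<\kappa t_j/2,\qquad\text{where }t_j=\max_{S_j}|g_j| .$$
Extend each coordinate of $g_j$ to $\mathcal A$ with the same Hölder constant. By the Arzelà–Ascoli theorem, we may assume that $g_j\to g$ uniformly and $(x_j,\beta_j)\to(x,\beta)$.

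**Global step.** Write $w_{j,a}=T(x_j,a)\cdot\tau_{g_j(a)}\rho^{x_j,\beta_j}$. Any $r+1$ of these elements, with actions in $S_j$, have smallest singular value at most $\sqrt{r+1}\,J_j$. Passing to the limit, any $r+1$ of the functions $T(x,a)\cdot\tau_{g(a)}\rho^{x,\beta}$, $a\in\mathcal A$, are linearly dependent modulo constants.

These functions thus lie in one finite-dimensional space of analytic functions. By Theorem 2 and Assumption 4, the connected set $g(\mathcal A)$ is countable. Hence $g\equiv g(0)=0$ and $t_j\to0$.

**Local step.** Abbreviate $\rho^j=\rho^{x_j,\beta_j}$, $P_j=P_{x_j,\beta_j}$ and $\nu_j=g_j/t_j$. Let $W_j$ attain the minimum in (3), and let $P_j'$ project onto $W_j^\perp$. Uniformly in $a\in S_j$,
$$P_j'w_{j,a}=T(x_j,a)\cdot\big(P_j'\rho^j+t_jP_j'\partial_{\nu_j(a)}\rho^j\big)+O(t_j^2),\qquad\|P_j'w_{j,a}\|_*\le\kappa t_j/2.\tag{9}$$

The sets $S_j$ contain $r$ points at which the vectors $T(x_j,\cdot)$ converge to a basis. So (9) shows that $\Lambda_j=-P_j'\rho^j/t_j$ is bounded.

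The coordinates of $\rho^j$ converge to $r$ independent elements of $\mathcal H$. Every unit vector in their span therefore lies within $O(t_j)$ of $W_j$. Since $\dim W_j\le r$, the two spaces have equal dimension for large $j$, and $\|P_j'-P_j\|=O(t_j)$. Dividing (9) by $t_j$ gives
$$\max_{a\in S_j}\big\|T(x_j,a)\cdot(P_j\partial_{\nu_j(a)}\rho^j-\Lambda_j)\big\|_*\le\kappa/2+O(t_j).$$

Redefine $\nu_j$ outside $S_j$ by its value at a nearest point of $S_j$. Then $\nu_j(0)=0$ and $\sup|\nu_j|=1$. Since $T$ is uniformly continuous and $\Lambda_j$ is bounded, the supremum over all of $\mathcal A$ is at most $\kappa/2+o(1)$. This contradicts (4). ∎

### C.2 Proof of Lemma 10

The norm $\|w\|_*$ is at most twice the largest absolute integral of $w$ over a box. It therefore suffices to bound $\int_R(\hat L-L)(x,a,y)\,dy$ uniformly over $(x,a)$ and boxes $R\subset\mathcal Y$.

On $\mathcal S\times\mathcal A\times\mathcal Y$, the design density is bounded above and away from zero. The function $\mu=1/(1+\exp(-L))$ is bounded away from $0$ and $1$ there. Both statements hold uniformly over $F^*\in\mathcal F$. Lemma 11 applies with
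$$\mathsf N\asymp n\,\varepsilon_n^{D/s}\,\varepsilon_n=\varepsilon_n^{-1}\log n .$$

The function $\mu$ is uniformly $C^s$ in $(x,a)$ and uniformly $C^d$ in $y$. On a cell, let $I_1$ and $I_2$ be polynomial interpolation in these two groups of variables. The identity
$$\mu-I_1I_2\mu=(\mu-I_1\mu)+I_1(\mu-I_2\mu)$$
shows that $\mu$ is within $O(\varepsilon_n)$ of a polynomial of the fitted degree.

The true regression function is within $\eta$ of $\mu$. Hence the unclipped fit satisfies
$$\hat\mu-\mu=\zeta+O(\varepsilon_n+\eta),\qquad\zeta=\sum_i\omega_i\,\big(z_i-\mathbb E[z_i\mid x_i,a_i,y_i]\big),$$
where $\|\zeta\|_\infty\le C\sqrt{\varepsilon_n}$ by Lemma 11. For large $n$ and small $\eta$, clipping is inactive. A second-order expansion of the logit gives
$$\hat L-L=\frac{\zeta}{\mu(1-\mu)}+O(\varepsilon_n+\eta).\tag{10}$$

Condition on the design and fix $(x,a,R)$. The integral over $R$ of the first term in (10) is a weighted sum of independent, centered, bounded variables. There are $O(1/\varepsilon_n)$ cells in $\mathcal Y$, each of volume $O(\varepsilon_n)$. So at most $C\mathsf N/\varepsilon_n$ weights are nonzero, and each is at most $C\varepsilon_n/\mathsf N$ in absolute value. Their squares sum to at most
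$$C\varepsilon_n/\mathsf N\le C\varepsilon_n^2/\log n .$$
For any fixed $A$, Hoeffding's inequality bounds the integral by $C_A\varepsilon_n$ with probability at least $1-n^{-A}$.

Within each state–action cube, the integral is Hölder continuous in $(x,a)$ and in the corners of $R$, with a constant polynomial in $n$. A union bound over a net of polynomial size completes the proof. ∎

## Appendix D. Supporting Lemmas

**Fact 1** (Bierstone and Milman, 1988, Section 2). The zero set of an analytic function on a Euclidean space is a locally finite, hence countable, union of connected analytic submanifolds.

**Fact 2** (Krull's intersection theorem; Atiyah and Macdonald, 1969, Chapter 10). If $\mathcal M$ is a finitely generated module over a Noetherian local ring with maximal ideal $\mathfrak m$, then $\bigcap_j\mathfrak m^j\mathcal M=0$.

**Fact 3** (Zariski's lemma; Atiyah and Macdonald, 1969, Chapter 7). The quotient of a finitely generated algebra over a field $K$ by a maximal ideal is a finite extension of $K$.

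**Lemma 11 (Cellwise least squares).** *Let $n$ i.i.d. design points have a density that is bounded above and away from zero on a fixed box. Partition the box into congruent boxes of volume $\mathsf N/n$, where $\mathsf N/\log n\to\infty$. Fit polynomials of a fixed degree on each cell. For large $n$, with probability at least $1-n^{-2}$:*

1. *Every cell contains $\asymp\mathsf N$ points.*
2. *The fit at $\xi$ is $\sum_i\omega_i(\xi)Y_i$, summed over the cell of $\xi$. The weights reproduce the fitted polynomials. In rescaled coordinates, each $\omega_i$ is a polynomial with coefficients $O(1/\mathsf N)$.*
3. *If the errors are independent, centered and uniformly sub-Gaussian given the design, their contribution to the fit is uniformly $O(\sqrt{\log n/\mathsf N})$.*

*Proof.* Let $\phi$ be the vector of monomials on a cell rescaled to the unit cube. Let $\Gamma=\sum_i\phi(\xi_i)\phi(\xi_i)^\top$, summed over that cell. The eigenvalues of $\mathbb E\Gamma$ are of order $\mathsf N$. By Bernstein's inequality and a union bound, all entries of all these matrices deviate from their means by $O(\sqrt{\mathsf N\log n})=o(\mathsf N)$. This gives claim 1 and $\|\Gamma^{-1}\|=O(1/\mathsf N)$.

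Claim 2 follows from $\omega_i(\xi)=\phi(\xi)^\top\Gamma^{-1}\phi(\xi_i)$. For claim 3, the noise in each fitted coefficient is sub-Gaussian with variance proxy $O(1/\mathsf N)$. A union bound over cells and coefficients finishes the proof. ∎
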